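# Data-Dependent Initialization of Constant Learning-Rate SGD: Sharp Thresholds for Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Li, Lou and Wu (2025) proved a central limit theorem (CLT) and a Berry–Esseen bound for stochastic gradient descent (SGD) with learning rate $\gamma$, from any fixed starting point. Their main assumptions are a strongly convex objective on $\mathbb R^d$ and stochastic gradients that are Lipschitz in $L^p$. We determine how far these results extend when the starting point depends on the samples, as it does in every epoch after the first. They extend when $p>d$ or when the sample losses are convex. For all $2\le p\le d$, we construct smooth losses with a quadratic objective and bounded gradient noise for which the first epoch obeys the CLT and the second does not. When $p<d$ and the sample gradients are uniformly $\beta$-Hölder with $\beta<1-p/d$, the worst-case lasting effect of the initialization has exact order $\gamma^\kappa$, where $\kappa=\beta d/((1-\beta)(d-p))$. For $4\le p<d$, the Berry–Esseen rate $\sqrt\gamma$ therefore extends to data-dependent starts throughout the $\beta$-Hölder class if and only if $\beta\ge(d-p)/(2d-p)$.

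## 1 Introduction

Confidence statements for SGD rely on the algorithm forgetting where it started. The usual proofs treat the starting point as independent of the samples that follow. That independence is lost after a warm start on the same data, after choosing among restarts, and at the beginning of a second epoch.

Consider the problem and the recursion
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}G(\theta),\qquad G(\theta)=\mathbb E g(\theta,X),\tag{1}$$
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k),\tag{2}$$
where $X_1,X_2,\dots$ are i.i.d. Wei et al. [2025] assume that $G$ is strongly convex and that $\theta\mapsto\nabla g(\theta,X)$ is Lipschitz as a map into $L^p$. Under a local smoothness condition, they show that $(\theta_n-\theta^*)/\sqrt\gamma$ is asymptotically normal from any $\theta_0$. For $p\ge4$, their error over convex sets is $O(\sqrt\gamma)$ after a burn-in.

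Their Lipschitz condition is attractive because it concerns one pair of parameters at a time and allows non-convex sample losses. For the same reason, it controls SGD one starting point at a time. We ask whether the conclusions also hold for a starting point that depends on $X_1,\dots,X_n$. The answer turns on a comparison between the moment order $p$ and the dimension $d$, which plays no role for a fixed start.

### 1.1 Contributions

- **A counterexample in the second epoch.** For $2\le p\le d$ and given $n,\gamma$ with $n\gamma$ large, we construct a problem where SGD starts at $\theta^*$, ends its first epoch within $O_{\mathbb P}(\sqrt\gamma)$ of it, and ends its second epoch at distance about one (Theorem 3.2). With a single loss, the second-epoch error can exceed any prescribed vanishing rate along a subsequence (Theorem 3.3).
- **Sharpness of the counterexample.** If $p>d$, or if the sample losses are convex, dependence on the data adds only $O(\sqrt\gamma)$ to the Gaussian approximation error after a logarithmic burn-in (Theorem 2.4 and Corollary 2.5).
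- **Matching bounds below the threshold.** For $2\le p<d$ and uniformly $\beta$-Hölder gradients with $\beta<1-p/d$, the worst-case effect of the initialization has order $\gamma^\kappa$, with no logarithmic gap (Theorems 4.2 and 4.3). This yields separate thresholds in $\beta$ for the CLT and for the rate $\sqrt\gamma$.

These results do not contradict Wei et al. [2025], whose arguments concern initializations independent of the data.

### 1.2 Other related works

**Gaussian approximation.** Haque et al. [2026] and Wang et al. [2026] give Wasserstein bounds of order $\sqrt\gamma$, up to logarithms, for constant-step stochastic approximation. Seo [2026] obtains matching stationary bounds under Markov noise. Emmanouilidis et al. [2026] prove limit theorems for time averages of perturbed reshuffled SGD on a fixed finite sum. To our knowledge, the last-iterate error under data-dependent initialization has not been characterized.

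**Multi-pass lower bounds.** The closest example is due to Vansover-Hager et al. [2025], who show that a second epoch can produce constant excess risk. They use non-smooth convex losses in dimension proportional to $n$. We borrow the idea of recording past samples in the iterate from their work and from Livni [2024]. Our losses are smooth and non-convex. The new point is that arbitrarily many samples can be recorded and recognized in the smallest possible fixed dimension while the $L^p$ Lipschitz constant stays bounded.

**Random flows.** Contraction of two trajectories in $L^p$ is the geometric moment contraction of Wu and Shao [2004]; see Li et al. [2026] for SGD. Passing to all starting points by Kolmogorov chaining when $p>d$ is standard for stochastic flows [Scheutzow and Schulze, 2017], and we claim no novelty for that step. Li and Scheutzow [2011] show, for non-explosion, that statements about each starting point need not hold for all at once. Our upper bound for $p<d$ adapts the coarse-graining used for greedy lattice animals [Cox et al., 1993; Martin, 2002].

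### 1.3 Notation

We write $|\cdot|$ for the Euclidean or operator norm, $\|W\|_p=(\mathbb E|W|^p)^{1/p}$, $B(x,r)$ for a closed ball, and $e_1,\dots,e_d$ for the standard basis. Set $F=\nabla g$, $F_k=F(\cdot,X_k)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The $n$-th iterate of (2) started at $x$ is $\Phi_n(x)$. Positive constants $c,C,\gamma_0$ may depend on $d$ and on the parameters in the assumptions in force. They never depend on $n$, $\gamma$, the radius $R$ or the number of epochs.

## 2 Uniform forgetting of the initialization

We use the conditions of Wei et al. [2025], with non-degeneracy of the noise made explicit.

**Assumption 2.1** (Strong convexity). *$G$ is twice differentiable and $\mu$-strongly convex, and $\nabla G(\theta)=\mathbb EF(\theta,X)$.*

**Assumption 2.2** (Stochastic Lipschitz continuity). *Each $g(\cdot,x)$ is $C^1$. For some $p\ge2$, $\|F(\theta^*,X)\|_p\le M$ and*
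$$\|F(\theta,X)-F(\theta',X)\|_p\le L|\theta-\theta'|\quad\text{for all }\theta,\theta'.$$

**Assumption 2.3** (Local smoothness and non-degeneracy). *With $A=\nabla^2G(\theta^*)$, we have $|\nabla^2G(\theta)-A|=O(|\theta-\theta^*|)$ near $\theta^*$. The matrix $S=\operatorname{Cov}F(\theta^*,X)$ is positive definite.*

Let $Y\sim\mathcal N(0,\Gamma)$, where $A\Gamma+\Gamma A=S$. For a random vector $W$, put
$$\mathsf d(W)=\sup_{\mathcal D\text{ convex}}\Big|\mathbb P\Big(\frac{W-\theta^*}{\sqrt\gamma}\in\mathcal D\Big)-\mathbb P(Y\in\mathcal D)\Big|.$$
Our benchmark is $\mathcal E_n=\mathsf d(\Phi_n(\theta^*))$. Under Assumptions 2.1–2.3 and $n\gamma\ge C\log(1/\gamma)$, Theorems 3.4 and 3.5 of Wei et al. [2025] give
$$\mathcal E_n\to0\ \text{ as }\gamma\to0,\qquad\text{and}\qquad \mathcal E_n=O(\sqrt\gamma)\ \text{ if }p\ge4.\tag{3}$$
We study
$$\mathcal E_n^*(R)=\sup_{\hat\theta_0}\mathsf d(\Phi_n(\hat\theta_0)),\qquad D_n(R)=\sup_{x\in B(\theta^*,R)}|\Phi_n(x)-\Phi_n(\theta^*)|.$$
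The first supremum runs over all random $\hat\theta_0\in B(\theta^*,R)$, with arbitrary dependence on the data.

By *$E$-epoch SGD* we mean $E$ consecutive passes over $X_1,\dots,X_n$ from a fixed $\theta_0$, in orders chosen independently of the data. This covers both a fixed order and random reshuffling.

**Theorem 2.4** (Uniform contraction). *Let Assumptions 2.1 and 2.2 hold. Suppose that $p>d$, or that every $g(\cdot,x)$ is convex. Then for $\gamma\le\gamma_0$ and all $n,R$,*
$$\|D_n(R)\|_p\le CRe^{-cn\gamma}.$$

**Corollary 2.5** (Gaussian approximation with reused data). *Under the conditions of Theorem 2.4 and Assumption 2.3, let $R\ge1$ and $n\gamma\ge C\log(R/\gamma)$. Then*
$$\mathcal E_n^*(R)\le\mathcal E_n+C\sqrt\gamma.$$
*If also $R\ge2E+|\theta_0-\theta^*|$, then $E$-epoch SGD satisfies $\mathsf d(\theta_{En})\le\mathcal E_n+C\sqrt\gamma$.*

## 3 Failure in the second epoch

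The condition $p>d$ cannot be weakened, even to $p=d$, and even if the initialization is simply the output of the first epoch.

### 3.1 Recording samples in fixed dimension

In the next lemma, each sample carries a small tag $U$ and a function $\Psi$. The gradient of $\Psi$ detects whether that tag has already been added to the iterate.

**Lemma 3.1** (Membership test). *Let $d\ge2$, $n\ge1$, $\epsilon\in(0,1)$ and $v\in B(0,1)$. Let $\mathcal B\subset\mathbb R^d$ and $\mathcal C\subset[0,1]$ be finite sets containing zero. There is a random pair $(U,\Psi)$ with finitely many values, where $U\in\mathbb R^d$ and $\Psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, such that:*

*(a) $(-U,-\Psi)$ has the same law as $(U,\Psi)$, and $|U|\le\epsilon$, $|\Psi|\le\epsilon$, $|\nabla\Psi|\le2$.*

*(b) $\|\nabla\Psi(x)-\nabla\Psi(y)\|_d\le\epsilon|x-y|$ for all $x,y$.*

*(c) With probability at least $1-\epsilon$, independent copies $(U_i,\Psi_i)_{i\le n}$ satisfy*
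$$\nabla\Psi_i\Big(b+\sum_{l=1}^nc_lU_l\Big)=v\,\mathbf 1\{c_i\ne0\}\quad\text{for all }i\le n,\ b\in\mathcal B,\ (c_l)\in\mathcal C^n.$$

**Remark** (Role of the dimension). A bump of width $\delta$ and unit gradient has curvature of order $1/\delta$. A randomly placed bump covers a given point with probability of order $\delta^d$. Its contribution to the $p$-th moment of the Hessian is therefore of order $\delta^{d-p}$. A logarithmic cutoff handles $p=d$.

### 3.2 The counterexamples

All our examples have the form
$$g(\theta,X)=\tfrac12|\theta|^2-\langle Z+U,\theta\rangle-\Psi(\theta),\qquad X=(Z,U,\Psi),\tag{4}$$
where $Z$ is uniform on $\{-1,1\}^d$ and independent of $(U,\Psi)$.

**Theorem 3.2** (Constant error after two epochs). *Let $2\le p\le d$, $n\ge1$ and $\gamma,\epsilon\in(0,1)$. There is a problem with $C^\infty$ losses and $G(\theta)=|\theta|^2/2$ that satisfies Assumptions 2.1–2.3 with*
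$$\mu=1,\qquad L=1+\epsilon,\qquad S\succeq \mathbf I_d,\qquad |F-\nabla G|\le\sqrt d+3,$$
*and has the following property. For two-epoch SGD from $\theta_0=\theta^*=0$ and every $t>0$, each of the events*
$$|\theta_n|>t\sqrt\gamma,\qquad\big|\theta_{2n}-\{1-(1-\gamma)^n\}e_1\big|>t\sqrt\gamma$$
*has probability at most $\epsilon+2(d+1)/t^2$.*

**Theorem 3.3** (No rate for a single loss). *Let $2\le p\le d$. Let $\gamma_n\in(0,1)$ satisfy $n\gamma_n\to\infty$ and $\gamma_n\log n\to0$, and let $r_n\to0$. There is one problem with $C^\infty$ losses, $G(\theta)=|\theta|^2/2$ and bounded $F-\nabla G$ that satisfies Assumptions 2.1–2.3 and has the following property. Two-epoch SGD on $n$ samples, with rate $\gamma_n$ and $\theta_0=0$, obeys*
$$\limsup_{n\to\infty}\mathbb P(|\theta_{2n}-\theta^*|\ge r_n)=1.$$

**Remark** (Consequences). Take $r_n=1/\log(n+1)$ and the tuning $\gamma_n\sim\nu\log n/n$ suggested by Wei et al. [2025], with $\nu$ large. The first epoch satisfies (3). After the second epoch, the normalized error is not even tight. Ordinary overfitting does not explain the failure: in Theorem 3.2, every empirical risk minimizer lies within $2\sqrt\epsilon$ of the sample mean of $Z+U$.

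**Remark** (Scope). These examples are tailored to the learning rates and the starting point, and they use exact arithmetic. They identify what the assumptions can imply, rather than typical behavior. By Corollary 2.5, non-convex sample losses are unavoidable.

## 4 Sharp rates for Hölder gradients

We now determine how much pathwise regularity compensates for $p<d$.

**Assumption 4.1** (Hölder gradients). *For some $\beta\in(0,1)$ and all $x,\theta,\theta'$,*
$$|F(\theta,x)-F(\theta',x)|\le H\big(|\theta-\theta'|^\beta+|\theta-\theta'|\big).$$

Define
$$\kappa=\frac{\beta d}{(1-\beta)(d-p)}.$$

**Theorem 4.2** (Upper bound). *Let Assumptions 2.1, 2.2 and 4.1 hold with $2\le p<d$ and $\beta<1-p/d$. For $\gamma\le\gamma_0$, $R\ge1$ and $n\gamma\ge C\log(R/\gamma)$,*
$$\mathbb P(D_n(R)>C\gamma^\kappa)\le C\sqrt\gamma.$$
*If Assumption 2.3 also holds, then $\mathcal E_n^*(R)\le\mathcal E_n+C(\sqrt\gamma+\gamma^{\kappa-1/2})$.*

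**Theorem 4.3** (Lower bound). *Let $2\le p<d$ and $0<\beta<1-p/d$. There are constants $L,M,H,c,C,\gamma_0$, depending only on $d,p,\beta$, for which the following holds.*

*(i) For each $\gamma\le\gamma_0$, some problem satisfies Assumptions 2.1–2.3 and 4.1 with these constants, with $\nabla G(\theta)=\theta$ and $\mathbf I_d\preceq S\preceq C\mathbf I_d$, and has*
$$\mathbb P(D_n(1)\ge cb_\gamma)\ge1-C\gamma,\qquad \mathcal E_n^*(1)\ge c\min\{1,b_\gamma/\sqrt\gamma\}-C\gamma\tag{5}$$
*for all $n\ge1/\gamma$, where $b_\gamma=\gamma^\kappa$.*

*(ii) A single such problem satisfies (5) for all $\gamma\le\gamma_0$ and $n\ge1/\gamma$, with $b_\gamma=\{\gamma/\log^2(1/\gamma)\}^\kappa$.*

**Remark** (Origin of the exponent). Place bumps of width $\delta$ and gradient size $a=\delta^\beta$ on a randomly shifted lattice of spacing $s$. Assumption 2.2 permits $(a/\delta)^p(\delta/s)^d\asymp1$. One SGD step spreads a bump over a ball of radius $\gamma a$. If $s\lesssim\gamma a$, this ball contains a bump of the next sample, so the initialization can steer every later step. Solving the two relations gives $a\asymp\gamma^\kappa$.

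**Corollary 4.4** (Two thresholds). *Let $4\le p<d$ and $\beta\in(0,1)$. Consider problems satisfying Assumptions 2.1–2.3 and 4.1, and let $\gamma\to0$ with $n\gamma\ge C\log(1/\gamma)$. Then $\mathcal E_n^*(1)$ behaves as follows.*

| Hölder exponent | Error under data-dependent initialization |
|---|---|
| $\beta\ge\frac{d-p}{2d-p}$ | $O(\sqrt\gamma)$ for every problem |
| $\frac{d-p}{3d-p}<\beta<\frac{d-p}{2d-p}$ | $O(\gamma^{\kappa-1/2})$ for every problem, and $\gamma^{\kappa-1/2+o(1)}$ for some problem |
| $\beta<\frac{d-p}{3d-p}$ | bounded away from zero for some problem |

**Remark** (Interpretation and limits). The two thresholds correspond to $\kappa=1$ and $\kappa=1/2$. They increase to $1/2$ and $1/3$ as $d\to\infty$. At $\kappa=1/2$, Theorem 4.3(i) rules out convergence uniformly over the class, but we do not decide the CLT for each fixed loss. The initializations in Theorem 4.3 are adversarial, and we do not claim that multi-epoch SGD attains these rates.

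## A Technical Appendices

We begin with three standard tools.

**Moment contraction.** Rio [2009] gives $\|V+W\|_p^2\le\|V\|_p^2+(p-1)\|W\|_p^2$ when $p\ge2$ and $\mathbb E[W\mid V]=0$. The vector version follows by taking inner products with an independent standard Gaussian vector. Apply it to the difference of two trajectories. Each step multiplies the squared $L^p$ distance by at most $1-2\mu\gamma+(4p-3)L^2\gamma^2$. Hence, for small $\gamma$ and fixed $x,y$,
$$\|\Phi_n(x)-\Phi_n(y)\|_p\le e^{-\mu n\gamma/2}|x-y|,\qquad\|\Phi_n(\theta^*)-\theta^*\|_p\le C\sqrt\gamma.\tag{6}$$
The second bound is Theorem 2.3 of Wei et al. [2025] with $\theta_0=\theta^*$.

**Perturbation.** The outer and inner $r$-parallel sets of a convex set are convex, and their difference has $\mathcal N(0,\Gamma)$-measure at most $Cr$ [Ball, 1993]. Therefore
$$\mathsf d(W)\le\mathsf d(W')+Cr/\sqrt\gamma+\mathbb P(|W-W'|>r).\tag{7}$$

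**One chaining level.** Let $\pi_r$ round each coordinate toward zero to a multiple of $r$, so that $\pi_{2r}\pi_r=\pi_{2r}$. Suppose a random field $f$ satisfies $\|f(x)-f(y)\|_p\le\Lambda|x-y|$. For $\ell\ge r$ and any $z$,
$$\Big\|\sup_{|x-z|_\infty\le\ell}|f(\pi_rx)-f(\pi_{2r}x)|\Big\|_p\le C\Lambda r(\ell/r)^{d/p}.\tag{8}$$
Indeed, the supremum involves at most $(4\ell/r)^d$ pairs, each at distance at most $\sqrt d\,r$.

### A.1 Proof of Uniform Forgetting

*Proof of Theorem 2.4.* Suppose $p>d$, and let $f(x)=\Phi_n(\theta^*+x)-\Phi_n(\theta^*)$. If $|x|\le R$, then $\pi_{2R}x=0$. By continuity, $f(x)$ is the sum of the increments in (8) over $r=2^{-i}R$, $i\ge0$. Thus (6) and (8) give
$$\|D_n(R)\|_p\le CRe^{-\mu n\gamma/2}\sum_{i\ge0}2^{-i(1-d/p)}.$$

Now suppose the losses are convex, so that each $F_k$ is monotone. Fix $x$, set $f(y)=F_k(x+y)-F_k(x)$, and let $\omega_k(x,r)=\sup_{|y|\le r}|f(y)|$. Given $|y|\le r$, one of the $2d$ points $z=\pm2\sqrt d\,re_i$ satisfies $\langle f(y),z\rangle\ge2r|f(y)|$. Monotonicity yields
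$$r|f(y)|\le\langle f(y),z-y\rangle\le\langle f(z),z-y\rangle\le3\sqrt d\,r|f(z)|.$$
Consequently $\|\omega_k(x,r)\|_p\le Cr$.

For a fixed $w$, put $r_0=R/8$ and
$$r_k^2=r_{k-1}^2+\gamma^2\omega_k(\Phi_{k-1}(w),r_{k-1})^2.$$
Monotonicity implies $\Phi_k(B(w,r_0))\subset B(\Phi_k(w),r_k)$. Conditioning on $\mathcal F_{k-1}$ gives $\|r_k^2-r_{k-1}^2\|_{p/2}\le C\gamma^2\|r_{k-1}^2\|_{p/2}$. Hence
$$\|r_k-r_0\|_p^2\le\|r_k^2-r_0^2\|_{p/2}\le(e^{Ck\gamma^2}-1)r_0^2.$$
Let $w$ range over an $R/8$-net of $B(x,R)$ with at most $17^d$ points. Together with (6), this gives
$$\Big\|\sup_{y\in B(x,R)}|\Phi_k(y)-\Phi_k(x)|\Big\|_p\le\frac R8+17^dR\Big\{e^{-\mu k\gamma/2}+(e^{Ck\gamma^2}-1)^{1/2}\Big\}.$$
Take $m=\lceil T/\gamma\rceil$, with $T$ large and then $\gamma_0$ small. The bound is at most $R/2$ for $k=m$ and at most $CR$ for $k\le m$, uniformly in $x$ and $R$. Applying it conditionally on successive blocks gives $\|D_n(R)\|_p\le CR\,2^{-\lfloor n/m\rfloor}$. ∎

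*Proof of Corollary 2.5.* Markov's inequality gives $\mathbb P(D_n(R)>\gamma)\le CRe^{-cn\gamma}/\gamma\le\sqrt\gamma/R$. The first claim follows from (7) with $r=\gamma$.

For the second claim, each epoch map $\Phi^{(e)}$ has the law of $\Phi_n$. By (6) and a union bound, outside an event of probability $CE\sqrt\gamma/R\le C\sqrt\gamma$, every epoch satisfies
$$|\Phi^{(e)}(\theta^*)-\theta^*|\le R/2,\qquad\sup_{x\in B(\theta^*,R)}|\Phi^{(e)}(x)-\Phi^{(e)}(\theta^*)|\le\gamma.$$
All epoch maps then send $B(\theta^*,R)$ into itself, so $|\theta_{En}-\Phi^{(E)}(\theta^*)|\le\gamma$. Apply (7) again. ∎

### A.2 Proof of the Membership Test

*Proof of Lemma 3.1.* **Step 1: a bump with small Hessian.** We use the classical logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For large $T$, set
$$\psi(x)=\langle v,x\rangle\,\chi\big(T^{-1}\log(1/|x|)\big),\qquad\psi(0)=0.$$
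This function is smooth and supported in $B(0,e^{-T})$. It satisfies $|\psi|\le e^{-T}$ and $|\nabla\psi|\le2$, and $\nabla\psi=v$ on $B(0,e^{-2T})$. Its Hessian vanishes outside the annulus $e^{-2T}\le|x|\le e^{-T}$ and is at most $C/(T|x|)$ on it. Since $d\ge2$,
$$\int|\nabla^2\psi|^d\le CT^{1-d}\to0\qquad(T\to\infty).$$

**Step 2: a sequence of scales.** Let $J=\lceil n^2/\epsilon\rceil$, $\mathcal B_1=\mathcal B$ and $\epsilon_1=\epsilon$. For $j=1,\dots,J$, proceed as follows.

For all but finitely many $u$, the points
$$b+cu,\qquad(b,c)\in\mathcal B_j\times(\mathcal C\cup-\mathcal C),\tag{9}$$
are pairwise distinct. Choose a closed cube $Q_j\subset B(0,\epsilon_j)$ of positive volume that avoids the exceptional $u$. By compactness, there is $\sigma_j\in(0,\epsilon]$ such that the points (9) are $3\sigma_j$-separated for every $u\in Q_j\cup-Q_j$.

For a bump $\psi_j$ from Step 1 with $e^{-T}\le\sigma_j$, define
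$$\Psi_{j,u}(\theta)=\sum_{b\in\mathcal B_j}\ \sum_{c\in\mathcal C\setminus\{0\}}\{\psi_j(\theta-b-cu)-\psi_j(\theta-b+cu)\}.$$
Note that $\Psi_{j,-u}=-\Psi_{j,u}$. The summands have disjoint supports, and these supports avoid $B(b,\sigma_j)$ for every $b\in\mathcal B_j$, including $b=0$. For every $\theta$, a change of variables gives
$$\frac1{\operatorname{vol}Q_j}\int_{Q_j}|\nabla^2\Psi_{j,u}(\theta)|^d\,du\le\frac{2\,\#\mathcal B_j}{\operatorname{vol}Q_j}\sum_{c\in\mathcal C\setminus\{0\}}c^{-d}\int|\nabla^2\psi_j|^d.$$
Choose $\psi_j$ so that the right side is at most $\epsilon^d/2$.

The integrand is continuous and compactly supported on $\mathbb R^d\times Q_j$, so its Riemann sums converge uniformly in $\theta$. Hence there is a finite grid $\mathcal U_j\subset Q_j$ over which its average is at most $\epsilon^d$ for every $\theta$.

Pick $\delta_j\in(0,\sigma_j]$ with $\nabla\psi_j=v$ on $B(0,\delta_j)$, and set
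$$\mathcal B_{j+1}=\{b\pm cu:b\in\mathcal B_j,\ c\in\mathcal C,\ u\in\mathcal U_j\},\qquad\epsilon_{j+1}=\min\{\epsilon_j,\delta_j/n\}.$$

**Step 3: the random pair.** Draw $j$ uniformly from $\{1,\dots,J\}$. Let $U$ be a uniform point of $\mathcal U_j$ multiplied by an independent random sign, and let $\Psi=\Psi_{j,U}$. Property (a) is immediate. We also have $\sup_\theta\|\nabla^2\Psi(\theta)\|_d\le\epsilon$. Integrating along a segment and using Minkowski's inequality gives (b).

With probability at least $1-n^2/J\ge1-\epsilon$, the $n$ copies use distinct scales. On this event, let copy $i$ use scale $j$. The vector $b$ plus the terms $c_lU_l$ from scales with index below $j$ is some $b'\in\mathcal B_j$. The terms from scales with index above $j$ have total norm less than $n\epsilon_{j+1}\le\delta_j$. Thus the argument in (c) lies within $\delta_j$ of $b'+c_iU_i$.

If $c_i\ne0$, that point is the center of a bump of $\Psi_i$ with positive sign, and the gradient equals $v$. If $c_i=0$, the argument lies outside all supports, and the gradient is zero. ∎

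### A.3 Proof of the Counterexamples

Condition on the orders, and let $i_k$ be the sample used at step $k\le2n$. Define
$$N_t=\gamma\sum_{k\le t}(1-\gamma)^{t-k}(Z_{i_k}+U_{i_k})=\sum_{i=1}^nc_{t,i}(Z_i+U_i).$$
The coefficient $c_{t,i}$ is nonzero exactly when sample $i$ has been used by time $t$. Since $c_{t,i}\le2\gamma$ and $\sum_ic_{t,i}\le1$, we have $\sum_ic_{t,i}^2\le2\gamma$.

For a finite set $\mathcal Z$, write
$$\Sigma(\mathcal Z)=\Big\{\gamma\sum_{k=0}^{2n-1}(1-\gamma)^kz_k:\ z_k\in\mathcal Z\cup\{0\}\Big\}.$$

*Proof of Theorem 3.2.* Apply Lemma 3.1 with $v=e_1$, $\mathcal C=\Sigma(\{1\})$ and $\mathcal B=\Sigma(\{-1,1\}^d+\{0,e_1\})$, and use the loss (4). Properties (a) and (b) give the stated objective and constants. Since $\nabla\Psi(0)=0$, we have $S=\mathbf I_d+\operatorname{Cov}U$.

On the event in (c), we claim that
$$\theta_t=N_t+\gamma\sum_{n<k\le t}(1-\gamma)^{t-k}e_1,\qquad 0\le t\le2n.$$
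If this holds at time $t$, then $\theta_t=b+\sum_ic_{t,i}U_i$ with $b\in\mathcal B$ and $c_{t,i}\in\mathcal C$. By (c), $\nabla\Psi_{i_{t+1}}(\theta_t)$ is zero in the first epoch and $e_1$ in the second. This proves the claim by induction. Finally, $\mathbb E|N_t|^2\le2(d+1)\gamma$, and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 3.3.* Enlarging $r_n$, we may assume $r_n\ge\gamma_n^{1/4}$. Set $n_0=1$. We construct pairs $(U^\ell,\Psi^\ell)$ inductively for $\ell\ge1$.

Choose $\rho_\ell\in(0,1]$ so that all values of $\Psi^1,\dots,\Psi^{\ell-1}$ vanish on a neighborhood of $B(0,\rho_\ell)$. Put $q_\ell=2^{-\ell}/n_{\ell-1}$ and $v_\ell=\rho_\ell e_1/2$. Choose $n=n_\ell>n_{\ell-1}$ so large that, with $\gamma=\gamma_n$,
$$(1-\gamma)^n\le\tfrac12,\qquad r_n\le\tfrac14q_\ell|v_\ell|,\qquad4dn\exp\Big(-\frac{\rho_\ell^2}{64d\gamma}\Big)\le2^{-\ell}.$$
Let $\mathcal T$ consist of $0$, $v_\ell$ and all values of the earlier tags. Obtain $(U^\ell,\Psi^\ell)$ from Lemma 3.1 with this $n$ and with
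$$\epsilon=2^{-\ell},\qquad v=v_\ell,\qquad\mathcal C=\Sigma(\{1\}),\qquad\mathcal B=\Sigma(\{-1,1\}^d+\mathcal T).$$

In the loss (4), give each sample a type $K$ with $\mathbb P(K=\ell)=q_\ell$. Given $K=\ell$, draw $(U,\Psi)$ from the $\ell$-th law. With the remaining probability, set $K=0$ and $(U,\Psi)=(0,0)$. This mixture has the stated properties, with $L=2$.

Fix $n=n_\ell$. Each of the following events has probability at least $1-2^{-\ell}$.

1. No sample has type greater than $\ell$. This follows from $n_\ell\sum_{j>\ell}q_j\le2^{-\ell}$.
2. The samples of type $\ell$ satisfy (c). They can be realized as a subfamily of $n$ independent copies.
3. $|N_t|\le\rho_\ell/2$ for all $t\le2n$. This follows from Hoeffding's inequality in each coordinate.

On their intersection, the preceding induction gives
$$\theta_t=N_t+\gamma\sum_{n<k\le t}(1-\gamma)^{t-k}v_\ell\mathbf 1\{K_{i_k}=\ell\}.\tag{10}$$
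The only additional observation is that (10) keeps $\theta_t$ in $B(0,\rho_\ell)$, where the functions of earlier types have zero gradient.

At $t=2n$, the first coordinate of the right side of (10) has mean at least $q_\ell|v_\ell|/2\ge2r_n$ and variance at most $C\gamma$. Therefore
$$\mathbb P(|\theta_{2n}|<r_n)\le3\cdot2^{-\ell}+C\gamma/r_n^2\to0.\qquad∎$$

### A.4 Proof of the Upper Bound

For $p<d$, summing (8) over all scales diverges. We instead chain along paths, using the fact that a path of bounded length cannot visit the worst location of every sample. The conditions of Theorem 4.2 are in force throughout this subsection.

**Lemma A.1** (No rapid expansion). *There is $\tau\in(0,1]$ such that, with $m=\lfloor\tau/\gamma\rfloor$, for all $\gamma\le\gamma_0$, $v\in\mathbb R^d$ and $R\ge\gamma^\kappa$,*
$$\mathbb P\Big(\sup_{x\in B(v,R)}|\Phi_m(x)-\Phi_m(v)|>2R\Big)\le\gamma.$$

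*Proof.* The constants $C$ in this proof do not depend on $\tau$.

**Step 1: reduction to short paths.** Put $\delta=\gamma^{d/(d-p)}$ and
$$f_k(u)=R^{-1}\{F_k(\Phi_{k-1}(v)+Ru)-F_k(\Phi_{k-1}(v))\}.$$
Given $\mathcal F_{k-1}$, this field is $L$-Lipschitz in $L^p$, and $f_k(0)=0$. Since $R^{\beta-1}\le\delta^{-\beta}$, Assumption 4.1 gives
$$|f_k(u)-f_k(u')|\le C(|u-u'|/\delta)^\beta\quad\text{whenever }|u-u'|\le2\sqrt d.\tag{11}$$

Let $\mathcal P$ be the set of sequences $(u_0,\dots,u_{m-1})$ with $|u_0|\le1$ and length $\sum_k|u_k-u_{k-1}|\le1$. It suffices to show that, with probability at least $1-\gamma$,
$$\sup_{u\in\mathcal P}\ \gamma\sum_{k=1}^m|f_k(u_{k-1})|\le1.\tag{12}$$
To see this, note that $u_k=(\Phi_k(x)-\Phi_k(v))/R$ satisfies $u_k=u_{k-1}-\gamma f_k(u_{k-1})$. If its length up to time $j-1$ is at most one, extend it constantly to an element of $\mathcal P$. Then (12) bounds its length up to time $j$ by one. By induction, $|u_m|\le2$.

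**Step 2: scales.** Since $\beta<1-p/d$, we can choose $s,\alpha\in(0,1)$ with
$$\beta<s(1-\alpha),\qquad s<1-p/d.$$
Let $r_i=2^i\delta$ for $0\le i\le I$, where $I$ is the largest index with $r_I\le2$. Set $\ell_i=r_i+\gamma2^{is}$. With $c_0=1-sd/(d-p)>0$, we have $\gamma2^{is}\le2\gamma^{c_0}$.

For $z\in\mathbb Z^d$, define
$$W_{k,i}(z)=\sup_{|u-\ell_iz|_\infty\le2\ell_i}|f_k(\pi_{r_i}u)-f_k(\pi_{2r_i}u)|.$$
By (11), $W_{k,i}(z)\le b_i:=C2^{i\beta}$. By (8) and the identity $\delta^{1-d/p}\gamma^{d/p}=1$,
$$\mathbb E[W_{k,i}(z)\mid\mathcal F_{k-1}]\le w_i:=C\big\{r_i+2^{-i(d/p)(1-p/d-s)}\big\}.$$
In particular, $\sum_iw_i\le C$.

**Step 3: counting coarse paths.** Fix $i$ and $u\in\mathcal P$. Mark time zero, and then successively mark the first time at which the path is farther than $\ell_i$ from its last marked position. Let $\ell_iz_k$ be the image under $\pi_{\ell_i}$ of the last position marked by time $k$. Then $|u_k-\ell_iz_k|_\infty\le2\ell_i$.

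A displacement $\Delta>\ell_i$ between marks changes $z$ by at most $3d\Delta/\ell_i$ in the norm $|\cdot|_1$. Hence
$$|z_0|_1+\sum_{k=1}^{m-1}|z_k-z_{k-1}|_1\le N_i:=\lfloor5d/\ell_i\rfloor.$$
Let $\mathcal Z_i$ be the set of integer sequences satisfying this inequality. Splitting coordinates into positive and negative parts gives $\#\mathcal Z_i\le\binom{2dm+N_i}{N_i}$. We use
$$\log\binom{a+b}{a}\le a\log(1+b/a)+b\log(1+a/b)\le\frac{a^\alpha b^{1-\alpha}}{\alpha(1-\alpha)}.$$
Since $\gamma m\le\tau$ and $\gamma/\ell_i\le2^{-is}$, it follows that
$$\gamma\log\#\mathcal Z_i\le C\tau^\alpha2^{-is(1-\alpha)}.\tag{13}$$

**Step 4: a union bound.** The inequality $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E[e^{W_{k,i}(z)/b_i}\mid\mathcal F_{k-1}]\le e^{2w_i/b_i}$. For each fixed sequence in $\mathcal Z_i$, therefore,
$$\mathbb P\Big(\sum_{k=1}^mW_{k,i}(z_{k-1})>2mw_i+b_it\Big)\le e^{-t}.$$
Take $t=\log\#\mathcal Z_i+\tau\gamma^{-1}2^{-is}$. The total failure probability over all levels and sequences is at most $(I+1)\exp(-\tau\gamma^{-c_0}/2)$.

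For $|u|\le2$, we have $\pi_{2r_I}u=0$. Telescoping and (11) give
$$|f_k(u)|\le C+\sum_{i=0}^I|f_k(\pi_{r_i}u)-f_k(\pi_{2r_i}u)|.$$
Outside the failure event, (13) now bounds the left side of (12) by
$$C\tau+2\tau\sum_iw_i+C\sum_i2^{i\beta}\big\{\tau^\alpha2^{-is(1-\alpha)}+\tau2^{-is}\big\}\le C\tau^\alpha.$$
Choose $\tau$ so that this is at most one. Since $I=O(\log(1/\gamma))$, the failure probability is at most $\gamma$ for small $\gamma_0$. ∎

**Lemma A.2** (Halving). *There are constants $K\ge1$ and $Q\in\mathbb N$ such that, with $N=Qm$, for all $\gamma\le\gamma_0$, $v\in\mathbb R^d$ and $R\ge K\gamma^\kappa$,*
$$\mathbb P\Big(\sup_{x\in B(v,R)}|\Phi_N(x)-\Phi_N(v)|>R/2\Big)\le C\gamma.$$

*Proof.* Choose $Q$ with $e^{-\mu Q\tau/4}\le1/8$, and set $K=2^{Q+2}$. Take an $R/K$-net of $B(v,R)$ with at most $(2K+1)^d$ points. Apply Lemma A.1 conditionally on $Q$ successive blocks. With probability at least $1-C\gamma$, every net point $w$ satisfies
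$$\Phi_N(B(w,R/K))\subset B(\Phi_N(w),R/4).$$

It remains to control $y_k=\Phi_k(w)-\Phi_k(v)$ for each net point. Write $y_k=a_k+\gamma\eta_k$, where $a_k=\mathbb E[y_k\mid\mathcal F_{k-1}]$. For small $\gamma$,
$$\tfrac12|y_{k-1}|\le|a_k|\le(1-\mu\gamma/2)|y_{k-1}|,\qquad\mathbb E[|\eta_k|^2\mid\mathcal F_{k-1}]\le L^2|y_{k-1}|^2.$$
The inequality $\sqrt{1+t}\le1+t/2$ gives
$$|y_k|\le(1-\mu\gamma/2)|y_{k-1}|+\gamma\Big\langle\frac{a_k}{|a_k|},\eta_k\Big\rangle+\frac{\gamma^2|\eta_k|^2}{|y_{k-1}|},$$
where the last two terms are read as zero if $y_{k-1}=0$.

Iterate, using $m\gamma\ge\tau/2$. We obtain $|y_N|\le R/8+V_1+V_2$, where $V_1$ is a weighted sum of martingale differences and $V_2\ge0$. By (6) and $N\gamma\le Q\tau$, we have $\mathbb EV_1^2\le C\gamma R^2$ and $\mathbb EV_2\le C\gamma R$. Thus $\mathbb P(|y_N|>R/4)\le C\gamma$. A union bound over the net finishes the proof. ∎

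*Proof of Theorem 4.2.* Write $D_k=D_k(R)$. Assumption 4.1 gives $D_{k+1}+1\le(1+2H\gamma)(D_k+1)$. Hence, for every realization,
$$D_{k+j}\le C(D_k+1)\qquad(0\le j\le N).\tag{14}$$
Put $R_0=K\gamma^\kappa$, $q=\min\{1,1/(2\kappa)\}$ and $V(t)=t^q\mathbf 1\{t>R_0\}$.

Given $\mathcal F_k$, apply Lemma A.2 with center $\Phi_k(\theta^*)$ and radius $\max\{D_k,R_0\}$. With conditional probability at least $1-C\gamma$, we get $V(D_{k+N})\le2^{-q}V(D_k)$. Otherwise (14) gives $V(D_{k+N})\le C(V(D_k)+1)$. Therefore
$$\mathbb EV(D_{k+N})\le(2^{-q}+C\gamma)\,\mathbb EV(D_k)+C\gamma.$$
Use (14) for the first $n\bmod N$ steps and then iterate. This gives $\mathbb EV(D_n)\le CRe^{-cn\gamma}+C\gamma\le C\gamma$. It follows that
$$\mathbb P(D_n>R_0)\le C\gamma^{1-\kappa q}\le C\sqrt\gamma.$$
The bound on $\mathcal E_n^*(R)$ is (7) with $r=R_0$. ∎

### A.5 Proof of the Lower Bound

*Proof of Theorem 4.3.* **Step 1: the loss.** Fix a smooth function $\phi$, supported in the open ball of radius two, with $\phi(x)=|x|^2/2$ on $B(0,1)$. Let $\mathcal J\subset\{1,2,\dots\}$, with weights $\lambda_j\in(0,1]$ satisfying $\sum_{j\in\mathcal J}\lambda_j\le2$. For a small constant $\epsilon=\epsilon(d,\beta)$, set
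$$\delta_j=\epsilon^j,\qquad a_j=\delta_j^\beta,\qquad s_j=4\delta_j\Big(\frac{a_j}{\lambda_j\delta_j}\Big)^{p/d}\ge4\delta_j.$$
Let $V_j$ be independent and uniform on $[0,1]^d$. Define
$$\Psi^{(j)}(\theta)=a_j\delta_j\sum_{w\in s_j(\mathbb Z^d+V_j)}\phi\Big(\frac{\theta-w}{\delta_j}\Big).$$
Use the loss (4) with $U=0$ and $\Psi=\sum_{j\in\mathcal J}\Psi^{(j)}$. This series and its gradient converge uniformly.

By translation invariance, $\mathbb E\nabla\Psi^{(j)}=0$, so $\nabla G(\theta)=\theta$. Since $\nabla\Psi$ is bounded and independent of $Z$, we have $\mathbf I_d\preceq S\preceq C\mathbf I_d$. The bumps at each scale are disjoint, which gives
$$|\nabla\Psi^{(j)}(x)-\nabla\Psi^{(j)}(y)|\le C_\phi a_j\min\{1,|x-y|/\delta_j\}.\tag{15}$$
Summing the two geometric series proves Assumption 4.1. Also,
$$\|\nabla^2\Psi^{(j)}(\theta)\|_p\le C(a_j/\delta_j)(\delta_j/s_j)^{d/p}\le C\lambda_j,$$
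which proves Assumption 2.2. None of these constants depends on $\mathcal J$ or the weights.

**Step 2: one step covers a ball.** Suppose $j\in\mathcal J$ satisfies $\sqrt d\,s_j\le\gamma a_j/8$. Equivalently,
$$32\sqrt d\,a_j^{1/\kappa}\le\gamma\lambda_j^{p/d}.\tag{16}$$
Write $a=a_j$. Let $T_k=\mathrm{id}-\gamma F_k$, and let $\tilde T_k$ be the same map with scale $j$ omitted. If $w$ is a scale-$j$ center of sample $k$ and $|x|\le1$, then
$$T_k(w+\delta_jx)=\tilde T_k(w)+\{\gamma a+(1-\gamma)\delta_j\}x+\gamma\xi(x),$$
where $\xi$ is continuous. By (15), for small $\epsilon$,
$$|\xi(x)|\le C_\phi a\sum_{l\ge1}(\epsilon^{l\beta}+\epsilon^{l(1-\beta)})\le a/2.$$
For $|y|\le\gamma a/2$, the map $x\mapsto(y-\gamma\xi(x))/\{\gamma a+(1-\gamma)\delta_j\}$ sends the unit ball into itself. Brouwer's fixed point theorem therefore gives
$$T_k(B(w,\delta_j))\supset B(\tilde T_k(w),\gamma a/2).\tag{17}$$

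**Step 3: steering.** Set $c_0^\pm=0$. Let $w_k^\pm$ be the scale-$j$ center of sample $k$ nearest to $c_{k-1}^\pm\pm\gamma ae_1/4$, with ties broken lexicographically. Put $c_k^\pm=\tilde T_k(w_k^\pm)$.

The rounding error is at most $\sqrt d\,s_j/2\le\gamma a/16$, and $\delta_j\le\gamma a/32$. Hence $B(w_k^\pm,\delta_j)\subset B(c_{k-1}^\pm,\gamma a/2)$. By (17) and induction,
$$\Phi_n(B(0,\gamma a/2))\supset B(c_n^\pm,\gamma a/2).$$
Let $\hat\theta_0^\pm$ be the lexicographically smallest point of the nonempty compact set $\{x\in B(0,1):\Phi_n(x)=c_n^\pm\}$. These are measurable data-dependent initializations.

**Step 4: the two endpoints separate.** Put $y_k=c_k^+-c_k^-$. Then $w_k^+-w_k^-=y_{k-1}+\gamma ah_k$, where $|h_k-e_1/2|\le1/8$. Moreover,
$$y_k=(1-\gamma)(y_{k-1}+\gamma ah_k)+\gamma\eta_k,$$
where $\eta_k$ is the difference, between $w_k^+$ and $w_k^-$, of the gradients from the other scales.

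The points $w_k^\pm$ depend only on the past and on the scale-$j$ shift of sample $k$. Given these, $\eta_k$ is centered and has second moment at most $C|w_k^+-w_k^-|^2$. For small $\gamma$, it follows that
$$\|y_k\|_2\le(1-\gamma/2)(\|y_{k-1}\|_2+\gamma a).$$
Thus $\|y_k\|_2\le2a$ and $\|\eta_k\|_2\le Ca$.

Solving the recursion gives
$$y_n=\gamma a\sum_{k=1}^n(1-\gamma)^{n-k+1}h_k+\gamma\sum_{k=1}^n(1-\gamma)^{n-k}\eta_k.$$
For $n\gamma\ge1$, the first coordinate of the first sum is at least $\frac38a(1-\gamma)(1-e^{-1})\ge a/5$. The second sum has second moment at most $C\gamma a^2$. Therefore
$$\mathbb P(\langle e_1,y_n\rangle\ge a/8)\ge1-C\gamma.$$
On this event, $D_n(1)\ge a/16$. Testing half-spaces also gives
$$\begin{aligned}\tfrac12-\mathcal E_n^*(1)&\le\mathbb P(\langle e_1,c_n^+\rangle\le0)\le\mathbb P(\langle e_1,c_n^-\rangle\le-a/8)+C\gamma\\&\le\mathbb P\big(Y_1\le-a/(8\sqrt\gamma)\big)+\mathcal E_n^*(1)+C\gamma.\end{aligned}$$
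Since $\Gamma=S/2$ is bounded, this proves (5) with $a$ in place of $b_\gamma$.

**Step 5: choice of scales.** For (i), take the smallest $j$ satisfying (16) with $\lambda_j=1$, and let $\mathcal J=\{j\}$. Minimality gives $a_j\ge c\gamma^\kappa$.

For (ii), use all $j\ge1$ with $\lambda_j=j^{-2}$. The smallest $j$ satisfying (16) is $O(\log(1/\gamma))$, and it exceeds one for small $\gamma$. The failure of (16) at $j-1$ gives $a_j\ge c\{\gamma/\log^2(1/\gamma)\}^\kappa$. ∎

*Proof of Corollary 4.4.* The exponent $\kappa$ increases with $\beta$. It equals $1/2$ at $(d-p)/(3d-p)$ and equals one at $\beta_1=(d-p)/(2d-p)<1-p/d$.

Assumption 4.1 with $\beta\ge\beta_1$ implies the same assumption with exponent $\beta_1$ and constant $2H$. The upper bounds in the first two rows thus follow from Theorem 4.2 and (3). The lower bounds in the last two rows follow from Theorem 4.3(ii), since the term $C\gamma$ in (5) is negligible when $\kappa<1$. ∎
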